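# The Step Sizes for Which a General System of Variational Inequalities Is Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract :** Convergence theorems for relaxed extragradient methods assume that a system of two variational inequalities, with inverse strongly monotone mappings, has a solution. We study the set of admissible pairs of step sizes for which this assumption holds. It is always an $F_\sigma$ set. For a closed convex subset $C$ of a real Hilbert space, we prove that every $F_\sigma$ set occurs if and only if $C$ is unbounded and has dimension at least three. The mappings can then be gradients of smooth convex functions. When $C$ is the whole space, affine mappings suffice in infinite dimensions, whereas for real analytic mappings in finite dimensions only the ratio of the step sizes matters.

**Keywords :** variational inequalities; inverse strongly monotone mappings; fixed point; step size.
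**2020 Mathematics Subject Classification :** 47H05; 47H09; 47J20; 49J40.

## 1 Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $\dim C$ is the dimension of the linear span of $C-C$. We write $F(G)$ for the fixed point set of a mapping $G$. For $A:C\to H$, put
$$VI(C,A)=\{x\in C:\langle Ax,z-x\rangle\ge0\ \ \forall z\in C\}.$$
The mapping $A$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism), where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad\forall x,y\in C.$$

In 2008, Ceng, Wang and Yao [1] considered an $\alpha$-ism mapping $A$, a $\beta$-ism mapping $B$, and the problem of finding $(x,y)\in C\times C$ with
$$
\begin{aligned}
\langle\lambda Ay+x-y,\,z-x\rangle&\ge0\quad\forall z\in C,\\
\langle\mu Bx+y-x,\,z-y\rangle&\ge0\quad\forall z\in C,
\end{aligned}\tag{1.1}
$$
where $0<\lambda<2\alpha$ and $0<\mu<2\beta$. The case $A=B$ goes back to Verma [2]. The first components of the solutions are the fixed points of
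$$G_{\lambda,\mu}=P_C(I-\lambda A)P_C(I-\mu B).$$
Replacing $A,B$ by $\alpha A,\beta B$, we assume from now on that **both mappings are 1-ism and $(\lambda,\mu)\in Q=(0,2)^2$**. The following is a special case of the main result of [1].

**Theorem 1.1.** [1] *Suppose that $F(G_{\lambda,\mu})\ne\emptyset$. Let $x_1=u\in C$ and*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nG_{\lambda,\mu}x_n,\tag{1.2}$$
*where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then $\{x_n\}$ converges strongly to a point of $F(G_{\lambda,\mu})$.*

In 2018, Siriyan and Kangtunyakarn [3] proved strong convergence of a viscosity variant involving a third inverse strongly monotone mapping $D$. Their hypothesis is
$$F(G_{\lambda,\mu})\cap VI(C,D)\ne\emptyset.\tag{1.3}$$

The fixed points of $P_C(I-\lambda A)$ do not depend on $\lambda$. In (1.1), however, the step sizes belong to the problem as well as to the method. We therefore ask: *for which sets of step sizes can these hypotheses hold?* Put
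$$\Sigma=\{(\lambda,\mu)\in Q:\text{(1.1) has a solution}\},\qquad \Lambda=\{r>0:VI(C,rA+B)\ne\emptyset\}.$$

One might expect that $(\lambda,\mu)\in\Sigma$ exactly when $\lambda/\mu\in\Lambda$. For $C=H$, the analogue for approximate solutions follows from the range formula of Bauschke and Moursi [4], which rests on the Brezis–Haraux theorem [5].

Exact solutions are known to be more delicate. In 2014, Baillon, Combettes and Cominetti [6, Example 2.4], adapting an example of De Pierro [7], exhibited three planar convex sets whose under-relaxed cyclic projections have a cycle only on a proper subinterval of relaxation parameters. They also gave three sets in $\ell^2$ for which no parameter in $(0,1)$ gives a cycle, although the average of the projections has a fixed point [6, Example 2.6]. These are the closest results known to us.

In this paper we prove that, if $C$ is unbounded and $\dim C\ge3$, the only restriction on $\Sigma$ and $\Lambda$ is that each is an $F_\sigma$ set. On every other $C$, a certain three-point set already fails to occur as $\Sigma$ (Theorem 3.1). We then give conditions under which the expected equivalence holds (Theorem 3.2), treat affine mappings in infinite dimensions (Theorem 3.4), and answer the question for (1.3) whenever $\dim C\ge3$ (Theorem 3.5). For unbounded planar $C$ we determine the possible traces of $\Sigma$ on a ray, but we do not list all possible sets $\Sigma$.

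## 2 Preliminaries

It is convenient to treat $\Sigma$ and $\Lambda$ together. Let
$$S=\{(\lambda,r):0\le\lambda<2,\ r>\lambda/2\}.$$
The map $(\lambda,\mu)\mapsto(\lambda,\lambda/\mu)$ identifies $Q$ with the part of $S$ where $\lambda>0$. For $s=(\lambda,r)\in S$ with $\lambda>0$, put $\mu=\lambda/r$ and
$$K_s=C\times C,\qquad M_s(x,y)=\Big(rAy+\frac{x-y}{\mu},\ Bx+\frac{y-x}{\mu}\Big).$$
For $\lambda=0$, put $K_s=\{(y,y):y\in C\}$ and $M_s(x,y)=(rAy,Bx)$.

Let $(P_s)$ be the problem of finding a point of $VI(K_s,M_s)$. It is (1.1) if $\lambda>0$, and the variational inequality for $rA+B$ if $\lambda=0$. When $C=H$, in both cases it reads
$$y-x=\lambda Ay,\qquad rAy+Bx=0.\tag{2.1}$$

The $F_\sigma$ subsets of $Q$, $(0,\infty)$ and $S$ are their $\sigma$-compact subsets. We also use the fact that $\nabla f$ is 1-ism on $C$ if $f$ is $C^2$ and $0\le\nabla^2f\le I$ on $C$. Indeed, $\nabla f(x)-\nabla f(y)=N(x-y)$ with a self-adjoint operator $N$ satisfying $N^2\le N$.

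**Lemma 2.1.** [8, Chapter III] *Let $M$ be monotone and continuous on a nonempty closed convex subset $K$ of a Hilbert space. A point $z\in K$ lies in $VI(K,M)$ if and only if $\langle Mz',z'-z\rangle\ge0$ for all $z'\in K$. The set $VI(K,M)$ is closed and convex, and it is nonempty if $K$ is bounded.*

**Lemma 2.2.** (i) *For each $s\in S$ there is $c_s>0$ such that, for $\mathbf z=(x,y)$ and $\mathbf z'=(x',y')$ in $K_s$,*
$$\langle M_s\mathbf z-M_s\mathbf z',\mathbf z-\mathbf z'\rangle\ge c_s\big(\|Ay-Ay'\|^2+\|Bx-Bx'\|^2+\|(y-x)-(y'-x')\|^2\big).\tag{2.2}$$

(ii) *The sets $\Sigma$, $\Lambda$ and $\{(\lambda,\mu)\in Q:\text{(1.3) holds}\}$ are $F_\sigma$. The last one is closed in $Q$ if $C$ is bounded.*

*Proof.* (i) Denote the three norms by $u,v,w$. If $\lambda=0$, then $w=0$ and $c_s=\min\{r,1\}$ works. If $\lambda>0$, then $\mu$ times the left side equals
$$\lambda\langle Ay-Ay',x-x'\rangle+\mu\langle Bx-Bx',y-y'\rangle+w^2.$$
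This is at least
$$(\lambda u^2-\lambda uw+\tfrac12w^2)+(\mu v^2-\mu vw+\tfrac12w^2).$$
Both quadratic forms are positive definite because $\lambda,\mu\in(0,2)$.

(ii) Consider the pairs for which (1.1) has a solution $(x,y)$ of norm at most $n$ with $x\in VI(C,D)$. They form a closed subset of $Q$: along a convergent sequence of pairs, extract a weakly convergent subsequence of solutions and pass to the limit in the inequalities of Lemma 2.1. This proves both statements about (1.3). Taking $D=0$ gives the statement about $\Sigma$, and the same argument applies to $\Lambda$. □

**Lemma 2.3.** *Let $C=H=\mathbb R$, $Ay=ay$ and $Bx=\frac ac(x-\rho)$, where $0<a\le\frac12$, $c\ge a$ and $\rho>0$. The unique solution of $(P_s)$ is*
$$y=\frac{\rho}{1-a\lambda+cr},\qquad x=(1-a\lambda)y.$$
*If $c\ge2a$, then $x,y\in(0,\rho)$.*

*Proof.* Solve (2.1). For the last statement, use $r>\lambda/2$. □

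The next lemma is a smooth version of a classical description of $F_\sigma$ sets.

**Lemma 2.4.** *Let $Y\subset\mathbb R^k$ be $\sigma$-compact. There are $C^\infty$ functions $\phi_i\ge0$, $i\ge1$, each constant outside a compact set, such that $\sup_i\phi_i(\xi)<\infty$ if and only if $\xi\in Y$.*

*Proof.* Write $Y$ as an increasing union of compact sets $Y_n$. Choose a smooth $\phi_{n,j}:\mathbb R^k\to[0,n]$ that vanishes on $Y_n$ and equals $n$ where $\operatorname{dist}(\cdot,Y_n)\ge1/j$. If $Y_n$ is empty, take the constant $n$. On $Y_l$ all these functions are at most $l$. Outside $Y$ we have $\sup_j\phi_{n,j}=n$ for every $n$. Enumerate them in one sequence. □

For these functions, we fix numbers $m_i$ that bound $\phi_i$, $1+\|\nabla\phi_i\|^2$ and $\|\nabla^2\phi_i\|$ on $\mathbb R^k$.

**Lemma 2.5.** *Let $Y\subset\mathbb R^k$ be $\sigma$-compact. There is a $C^\infty$ function $R(\xi,h)$ on $\mathbb R^k\times\mathbb R$ such that:*

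(i) *the Hessian of $\frac14\|\xi\|^2+R(\xi,h)$ lies between $0$ and $I$;*

(ii) *if $\xi\in Y$, then $\nabla R(\xi,h)=0$ for all large $h$;*

(iii) *if $\partial_hR(\xi,h)=0$, then $\nabla R(\xi,h)=0$ and $\xi\in Y$;*

(iv) *$h\nabla R(\xi,h)\to0$ as $h\to+\infty$, for every $\xi$.*

*Proof.* Let $\theta(t)=\int_0^te^{-1/u}\,du$ for $t>0$ and $\theta(t)=0$ for $t\le0$. This function is smooth, its derivatives of positive order are bounded, and $0\le\theta',\theta''\le1$. Moreover, $\theta'(t)=0$ exactly when $t\le0$. Put
$$R(\xi,h)=\sum_{i\ge1}\epsilon_i\,\theta(\phi_i(\xi)-h),\qquad 0<\epsilon_i\le2^{-i-2}m_i^{-2}.$$
Take $\epsilon_i$ so small that all partial derivatives of orders $1,\dots,i$ of the $i$th term are bounded by $2^{-i}$. The series and all its derivatives then converge locally uniformly.

The Hessian of $R$ is the sum of $\sum\epsilon_i\theta'\nabla^2\phi_i$ and $\sum\epsilon_i\theta''(\nabla\phi_i,-1)\otimes(\nabla\phi_i,-1)$. The first sum involves only the variable $\xi$ and has norm at most $\frac14$. The second is positive semidefinite and has norm at most $\frac14$. This gives (i).

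Since $\partial_hR=-\sum\epsilon_i\theta'(\phi_i(\xi)-h)$, both $\partial_hR$ and $\nabla R$ vanish exactly where $h\ge\sup_i\phi_i(\xi)$. This gives (ii) and (iii).

Finally, only indices with $m_i>h$ contribute to $\nabla R(\xi,h)$. Hence, for $h>0$,
$$h\|\nabla R(\xi,h)\|\le\sum_{m_i>h}\epsilon_im_i^2,$$
and the right side tends to $0$. □

The use of the uniform boundedness principle in the next lemma comes from Sine's proof [9] of Ray's theorem [10], which says that every unbounded $C$ admits a nonexpansive self-map without fixed points. Note that $C$ need not contain a half-line.

**Lemma 2.6.** *Let $C$ be unbounded and $\dim C\ge k+1$, where $k\geq1$. After a translation of $C$, there are a subspace $L$, identified isometrically with $\mathbb R^k$, a unit vector $e\perp L$, a number $\rho>0$ and points $q_n\perp L$ such that*
$$[0,\rho]^k+q_n\subset C,\qquad\langle e,q_n\rangle\to+\infty.$$

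*Proof.* Translate $C$ so that it contains the closed ball of some radius $\delta>0$ about $0$ in a subspace of dimension $k+1$. Choose $u_n\in C$ with $\|u_n\|\to\infty$ such that $u_n/\|u_n\|$ has a weak limit, possibly zero. Inside that subspace, choose a $k$-dimensional $L$ orthogonal to this limit. Then $\|P_Lu_n\|/\|u_n\|\to0$. Put
$$t_n=\frac{\delta}{\delta+\|P_Lu_n\|},\qquad q_n=\frac{t_n}3(u_n-P_Lu_n).$$
If $\xi\in L$ and $\|\xi\|\le\delta/3$, then $\xi+q_n$ is the average of the three points $3\xi$, $t_nu_n$ and $-t_nP_Lu_n$ of $C$. So we may take $\rho=\delta/(3\sqrt k)$.

Since $t_n\|u_n\|\to\infty$ and $t_n\|P_Lu_n\|\le\delta$, the sequence $\{q_n\}$ is unbounded in $L^\perp$. The uniform boundedness principle provides $e$, after passing to a subsequence. □

Our last lemma is a recession argument in the spirit of [5]. Let $C^\infty_{\rm rec}=\{d:C+d\subset C\}$ be the recession cone of $C$. For $d\in C^\infty_{\rm rec}$, put
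$$\sigma_A(d)=\sup_{y\in C}\langle Ay,d\rangle,\qquad\sigma_B(d)=\sup_{x\in C}\langle Bx,d\rangle.$$

**Lemma 2.7.** *Let $H$ be finite dimensional and $s=(\lambda,r)\in S$.*

(i) *For $x\in C$ and $d\in C^\infty_{\rm rec}$, we have $\langle A(x+td),d\rangle\to\sigma_A(d)$ as $t\to+\infty$, and likewise for $B$.*

(ii) *If $(P_s)$ has no solution, then $r\sigma_A(d)+\sigma_B(d)\le0$ for some unit vector $d\in C^\infty_{\rm rec}$.*

(iii) *If $(x,y)$ solves $(P_s)$ and $d\in C^\infty_{\rm rec}$, then $r\sigma_A(d)+\sigma_B(d)\ge0$. In case of equality, the two suprema are attained at $y$ and $x$. Moreover, for all $t\ge0$ we then have $A(y+td)=Ay$ and $B(x+td)=Bx$, and $(x+td,y+td)$ solves $(P_s)$.*

*Proof.* (i) For $y\in C$ and $g=A(x+td)-Ay$,
$$t\langle g,d\rangle\ge\|g\|^2-\|g\|\|x-y\|\ge-\tfrac14\|x-y\|^2.$$
Divide by $t$, let $t\to\infty$, and take the supremum over $y$.

(ii) For large $n$, let $\mathbf z_n$ solve the variational inequality for $M_s$ on $\{\mathbf z\in K_s:\|\mathbf z\|\le n\}$. Then $\|\mathbf z_n\|=n$, since otherwise $\mathbf z_n$ would solve $(P_s)$. A subsequence of $\mathbf z_n/n$ tends to a unit recession direction $\mathbf d=(d_1,d_2)$ of $K_s$. Lemma 2.1 gives
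$$\langle M_s\mathbf z,\mathbf d\rangle\le0\qquad\forall\mathbf z\in K_s.$$
Applying (2.2) to $\mathbf z+t\mathbf d$ and $\mathbf z$, we get $c_st^2\|d_1-d_2\|^2\le-t\langle M_s\mathbf z,\mathbf d\rangle$ for all $t>0$. Thus $d_1=d_2=:d\ne0$. Taking $\mathbf z=(x,x)$ gives $\langle rAx+Bx,d\rangle\le0$ on $C$. Now use (i) and normalize $d$.

(iii) The test point $(x+d,y+d)$ gives $r\langle Ay,d\rangle+\langle Bx,d\rangle\ge0$. This proves the inequality and the statement about attainment. In the case of equality,
$$\|A(y+td)-Ay\|^2\le t\langle A(y+td)-Ay,d\rangle\le0,$$
and similarly for $B$. So $M_s$ is constant along the half-line $(x+td,y+td)$, and its value is orthogonal to $(d,d)$. Every point of this half-line is therefore a solution. □

## 3 Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The following are equivalent:*

(i) *$C$ is unbounded and $\dim C\ge3$.*

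(ii) *For all $F_\sigma$ sets $E\subset Q$ and $T\subset(0,\infty)$, there are 1-ism mappings $A,B:H\to H$ for which $\Sigma=E$ and $\Lambda=T$. Both are gradients of infinitely differentiable convex functions, and $B$ is affine.*

(iii) *There are 1-ism mappings $A,B:C\to H$ for which $\Sigma=\{(\frac12,\frac12),(1,1),(1,\frac12)\}$.*

*Proof.* Clearly (ii) implies (iii). Steps 1 and 2 prove that (i) implies (ii). Steps 3 and 4 prove that (iii) implies (i).

**Step 1.** *Construction of the mappings.*

Let
$$Z=\{(\lambda,\lambda/\mu):(\lambda,\mu)\in E\}\cup(\{0\}\times T).\tag{3.1}$$
This is a $\sigma$-compact subset of $S$. We need $(P_s)$ to be solvable exactly for $s\in Z$.

Translations do not affect the problem, so we may take $L,e,\rho,q_n$ from Lemma 2.6 with $k=2$. Define $\eta:S\to(0,\rho)^2\subset L$ by
$$\eta_j(\lambda,r)=\frac{\rho}{1-\lambda/2+jr},\qquad j=1,2.$$
This map is continuous. It is injective, since $r=\rho/\eta_2-\rho/\eta_1$ and $1-\lambda/2=2\rho/\eta_1-\rho/\eta_2$.

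Let $R$ be given by Lemma 2.5 for $Y=\eta(Z)$. Writing $P_Lx=(x^1,x^2)$, put
$$f(x)=\tfrac14\|P_Lx\|^2+R(P_Lx,\langle e,x\rangle),\qquad A=\nabla f,\qquad Bx=\Big(\frac{x^j-\rho}{2j}\Big)_{j=1,2}\in L.$$
Both mappings are 1-ism and have the required form. We regard $\nabla R$ as a vector of $L\oplus\mathbb Re$.

**Step 2.** *$(P_s)$ is solvable if and only if $\eta(s)\in Y$.*

Fix $s=(\lambda,r)\in S$, and put
$$\eta=\eta(s),\quad h_n=\langle e,q_n\rangle,\quad x_n=(1-\lambda/2)\eta+q_n,\quad y_n=\eta+q_n.$$
Then $\mathbf z_n=(x_n,y_n)\in K_s$ and $Ay_n=\frac12\eta+\nabla R(\eta,h_n)$. Lemma 2.3, with $a=\frac12$ and $c=j$, gives $\frac r2\eta+Bx_n=0$. Also $y_n-x_n=\frac\lambda2\eta$. Hence, for every $\mathbf z=(x,y)\in K_s$,
$$\langle M_s\mathbf z_n,\mathbf z_n-\mathbf z\rangle=r\langle\nabla R(\eta,h_n),x_n-x\rangle.\tag{3.2}$$

If $\eta\in Y$, then $\nabla R(\eta,h_n)=0$ for large $n$, so $\mathbf z_n$ solves $(P_s)$.

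Conversely, let $\mathbf z=(x,y)$ be a solution. The projection of $x_n-x$ onto $L\oplus\mathbb Re$ has norm $O(h_n)$. By Lemma 2.5(iv), the right side of (3.2) tends to $0$. Since $\langle M_s\mathbf z,\mathbf z_n-\mathbf z\rangle\ge0$, inequality (2.2) gives
$$Ay=\lim_{n\to\infty}Ay_n=\tfrac12\eta.$$
In particular $\langle Ay,e\rangle=0$. Lemma 2.5(iii) now shows that $P_Ly\in Y$ and $Ay=\frac12P_Ly$. Thus $\eta=P_Ly\in Y$.

Since the map $\eta$ is injective, (ii) follows.

**Step 3.** *Reduction of the planar case to a line.*

Assume (iii). By Lemmas 2.1 and 2.2, $C$ is unbounded. Suppose that $\dim C\le2$. Translate $C$ so that $0\in C$, and compose $A$ and $B$ with the projection onto its span. This preserves the 1-ism property and all solutions. So we may assume $H=\mathbb R^2$.

Since $(\frac32,1)\notin\Sigma$, Lemma 2.7(ii) gives a unit recession direction $d$ for which the affine function $r\mapsto r\sigma_A(d)+\sigma_B(d)$ is nonpositive at $r=\frac32$. By Lemma 2.7(iii), it is nonnegative at $r=1$ and $r=2$. Hence
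$$\sigma_A(d)=\sigma_B(d)=0.$$
Choose orthonormal coordinates with $d=(0,1)$.

Let $(x,y)$ solve (1.1) for some $(\lambda,\mu)\in\Sigma$. By Lemma 2.7(iii), $Ay$ and $Bx$ are horizontal. Taking $z=x+d$ and $z=y+d$ in the two inequalities of (1.1) shows that $y-x$ is horizontal too.

If $\lambda Ay+x-y\ne0$, then $\lambda'Ay+x-y$ is a positive multiple of this vector for all $\lambda'$ near $\lambda$. All these pairs $(\lambda',\mu)$ would lie in $\Sigma$, which is finite. The same reasoning applies to $\mu$. Therefore
$$\lambda Ay=y-x=-\mu Bx.\tag{3.3}$$

**Step 4.** *Construction of a fourth pair of step sizes.*

Take solutions $(x_1,y_1)$ for $(\frac12,\frac12)$ and $(x_2,y_2)$ for $(1,1)$. By Lemma 2.7(iii), we may move them upward to a common height $h$. Write $x_i=(\xi_i,h)$ and $y_i=(\eta_i,h)$. By (3.3), there are real numbers $u_1,u_2$ with
$$Ay_i=-Bx_i=(u_i,0),\qquad\eta_1-\xi_1=\tfrac12u_1,\qquad\eta_2-\xi_2=u_2.\tag{3.4}$$
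Put $\Delta=u_2-u_1$.

Suppose that $\Delta=0$, and let $x=\frac12(x_1+x_2)$ and $y=\frac12(y_1+y_2)$. Adding the inequalities $\|Ay-Ay_i\|^2\le\langle Ay-Ay_i,y-y_i\rangle$ gives $Ay=Ay_1$. Similarly $Bx=Bx_1$. Thus (3.3) holds with $\lambda=\mu=\frac34$, although $(\frac34,\frac34)\notin\Sigma$.

Hence $\Delta\ne0$. Since $A$ and $B$ are 1-ism, we have $\eta_2-\eta_1=p\Delta$ and $\xi_1-\xi_2=q\Delta$ with $p,q\ge1$. From (3.4),
$$u_1=(2p+2q-2)\Delta,\qquad u_2=(2p+2q-1)\Delta,\qquad\eta_2-\xi_1=(2p+q-1)\Delta.$$
So the mixed pair $(x_1,y_2)$ satisfies (3.3), and hence (1.1), with
$$\lambda=\frac{2p+q-1}{2p+2q-1},\qquad\mu=\frac{2p+q-1}{2p+2q-2}.$$
Here $0<\lambda<\mu\le1$, but $\Sigma$ contains no such pair. This contradiction proves (i). □

We next give conditions that exclude this behavior.

**Theorem 3.2.** *Let $A,B:C\to H$ be 1-ism. The equivalence*
$$(\lambda,\mu)\in\Sigma\iff\lambda/\mu\in\Lambda\tag{3.5}$$
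*holds on all of $Q$ in each of the following cases:*

(i) *$C$ is bounded or $\dim C=1$;*

(ii) *$C=H=\mathbb R^n$, and $A$ and $B$ are real analytic.*

*If $\dim C<\infty$ and (1.1) has a nonempty bounded solution set for at least one pair in $Q$, then (3.5) holds except for at most two values of $\lambda/\mu$.*

*Proof.* For bounded $C$, all the problems are solvable. In the other cases we may assume, as in Step 3, that $H$ is the span of $C$.

Suppose that (3.5) fails for a pair with ratio $r$. Apply Lemma 2.7(ii) to the unsolvable problem and Lemma 2.7(iii) to the solvable one. We obtain a unit recession direction $d$ with
$$r\sigma_A(d)+\sigma_B(d)=0.$$
Moreover, each of $A$ and $B$ is constant on a half-line of direction $d$, on which its supremum is attained.

(i) If $\dim C=1$, then $A$ and $B$ are constant on a common half-line, and $rA+B=0$ there. Far along this half-line we can solve (2.1), both for the given $\lambda$ and for $\lambda=0$. This is a contradiction.

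(ii) By analyticity, $A$ is constant on the whole line containing its half-line. Lemma 2.7(i) gives $\sigma_A(-d)=-\sigma_A(d)$, so $\langle Ax,d\rangle=\sigma_A(d)$ for all $x$. The 1-ism inequality then gives $A(x+td)=Ax$ for all $x$ and $t$. The same holds for $B$.

Thus (2.1) splits into a solvable problem on $\mathbb Rd$ and the corresponding problem for the analytic 1-ism mappings $P_{d^\perp}A$ and $P_{d^\perp}B$ on $d^\perp$. So (3.5) also fails in dimension $n-1$. It cannot fail in dimension $0$, and induction proves (ii).

For the last statement, let $J$ be the interval of all $r>0$ such that $r\sigma_A+\sigma_B\ge0$ on the recession cone. For $r\notin J$, neither problem is solvable. Let $r_0$ be the ratio of the pair with a nonempty bounded solution set. By Lemma 2.7(iii), $r_0\sigma_A(d)+\sigma_B(d)>0$ for all nonzero recession directions $d$.

Every interior point of $J$ equals $r_0$ or lies strictly between $r_0$ and another point of $J$. The strict inequality therefore holds at every interior point, and both problems are solvable there by Lemma 2.7(ii). Only the endpoints of $J$ remain. □

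**Corollary 3.3.** *The equivalence (3.5) holds on $Q$ for all 1-ism mappings if and only if $C$ is bounded or $\dim C=1$. On every other $C$, and for every $r_0>0$, each $F_\sigma$ subset of $\{(\lambda,\mu)\in Q:\lambda=r_0\mu\}$ is the intersection of this segment with some $\Sigma$. In addition, one may require either $r_0\in\Lambda$ or $r_0\notin\Lambda$.*

*Proof.* One direction is Theorem 3.2(i). If $C$ is unbounded and $\dim C\ge2$, repeat Steps 1 and 2 of Theorem 3.1 with $k=1$, keeping only the index $j=1$. Take $Z$ inside $\{(\lambda,r)\in S:r=r_0\}$. The function $\eta_1$ is injective on this segment, so on it $(P_s)$ is solvable exactly for $s\in Z$. □

In infinite dimensions, neither analyticity nor uniqueness of solutions imposes any further restriction. The next result resembles the description of point spectra on separable Hilbert space as $F_\sigma$ sets [11], which we do not use.

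**Theorem 3.4.** *Let $C=H$ be infinite dimensional. For all $F_\sigma$ sets $E\subset Q$ and $T\subset(0,\infty)$, there are affine 1-ism mappings $A,B$ with self-adjoint linear parts such that $\Sigma=E$ and $\Lambda=T$. Moreover, each problem $(P_s)$ has at most one solution.*

*Proof.* It suffices to treat $H=\ell^2\times\ell^2$, since on any further orthogonal summand we can take $A=I$ and $B=0$. Define $Z$ by (3.1).

**Step 1.** *An approximation property.*

Let $\{(a_j,c_j)\}_{j\ge1}$ be dense in $U=\{(a,c):0<a<\frac14,\ c>a\}$, and put
$$\kappa_j(\lambda,r)=(1-a_j\lambda+c_jr)^{-1}.$$
We claim that these functions span a dense subspace of the continuous functions on $X_n=[0,2]\times[0,n]$.

Let a finite signed measure $\nu$ on $X_n$ annihilate every $\kappa_j$. By continuity, the function
$$(a,c)\mapsto\int(1-a\lambda+cr)^{-1}\,d\nu(\lambda,r)$$
vanishes on $U$. On a small disc about the origin it is given by a power series whose coefficients are nonzero multiples of the moments of $\nu$. This disc meets the open set $U$, so all the moments vanish. The Weierstrass theorem gives $\nu=0$, and the claim follows from the Hahn–Banach theorem.

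**Step 2.** *Encoding $Z$ by square summability.*

Take $\phi_i$ from Lemma 2.4 for $Y=Z$. Put $\Phi_0=0$, $\Phi_n=\max_{i\le n}\phi_i$ and $\psi_n=(\Phi_n-\Phi_{n-1})^{1/2}$. The functions $\psi_n$ are continuous, and $\sum\psi_n(s)^2<\infty$ exactly when $s\in Z$.

Let $\eta(s)=(2^{-j}\kappa_j(s))_j$, which lies in $\ell^2$ because $0<\kappa_j\le2$. By Step 1, there are finitely supported $v_n\in\ell^2$ with
$$|\langle v_n,\eta(s)\rangle-\psi_n(s)|\le2^{-n}\qquad\forall s\in X_n.$$
Each $s\in S$ lies in $X_n$ for all large $n$. Hence, for $s\in S$,
$$(\langle v_n,\eta(s)\rangle)_n\in\ell^2\iff s\in Z.\tag{3.6}$$

**Step 3.** *The mappings.*

Put $\epsilon_n=2^{-n-1}/(1+\|v_n\|^2)$, and define
$$f(\xi,h)=\frac12\sum_ja_j\xi_j^2+\frac12\sum_n\epsilon_n(h_n-\langle v_n,\xi\rangle)^2,$$
$$A=\nabla f,\qquad B(\xi,h)=\Big(\big(\tfrac{a_j}{c_j}(\xi_j-2^{-j})\big)_j,\ 0\Big).$$
Both linear parts lie between $0$ and $I$.

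Suppose that (2.1) holds with $y=(\xi,h)$. The second component of $Ay$ must vanish, so $h_n=\langle v_n,\xi\rangle$ for all $n$. Then $Ay=((a_j\xi_j)_j,0)$, and Lemma 2.3 gives $\xi=\eta(s)$. This determines $y$ and $x$, and (3.6) gives $s\in Z$. Conversely, if $s\in Z$, these formulas define points of $H$ that satisfy (2.1). □

We now return to the hypothesis of [3].

**Theorem 3.5.** *Let $\dim C\ge3$, and let $A,B,D$ range over the 1-ism mappings from $C$ to $H$. The sets $\{(\lambda,\mu)\in Q:\text{(1.3) holds}\}$ are exactly the $F_\sigma$ subsets of $Q$ if $C$ is unbounded. They are exactly the relatively closed subsets of $Q$ if $C$ is bounded.*

*Proof.* Necessity is Lemma 2.2(ii). For unbounded $C$, use Theorem 3.1 with $D=0$.

Let $C$ be bounded and let $E$ be closed in $Q$. After a translation, $C$ contains a cube $[0,\rho]^3$ in a three-dimensional subspace $L$. Write $P_Lx=(x^1,x^2,x^3)$. Let $(a_j,c_j)$ be $(\frac12,1)$, $(\frac12,2)$ and $(\frac13,1)$ for $j=1,2,3$, and put
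$$Ax=\big(\tfrac{a_j}{c_j}(x^j-\rho)\big)_j\in L,\qquad Bx=(a_jx^j)_j\in L,\qquad t_j(\lambda,\mu)=\frac1{1-a_j\mu+c_j\mu/\lambda}.$$
By Lemma 2.3 with the roles of the two mappings exchanged, $\rho\,t(\lambda,\mu)\in F(G_{\lambda,\mu})$. By (2.2), all fixed points have the same image under $B$. So this is the only fixed point in $L$.

Let $W$ be the convex hull of the compact set $\overline{t(E)}\cup\{0\}$, and put $D=I-P_{\rho W}$. This mapping is 1-ism. Since $\rho W\subset C$, testing with $P_{\rho W}x$ shows that $VI(C,D)=\rho W$. Thus (1.3) holds exactly when $t(\lambda,\mu)\in W$. In particular, it holds on $E$.

Let $(\lambda,\mu)\in Q\setminus E$ and $\tau=t(\lambda,\mu)$. The formulas $\mu/\lambda=1/t_2-1/t_1$ and $1-\mu/2=2/t_1-1/t_2$ show that $t$ has a continuous inverse on its image. Hence $\tau\notin\overline{t(E)}$. On that image,
$$\frac3{t_3}=1+\frac1{t_1}+\frac1{t_2}.\tag{3.7}$$
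For every positive triple satisfying (3.7), the Cauchy–Schwarz inequality gives
$$\frac3{t_3}\Big(1+\frac{t_1}{\tau_1^2}+\frac{t_2}{\tau_2^2}\Big)\ge\Big(1+\frac1{\tau_1}+\frac1{\tau_2}\Big)^2=\frac9{\tau_3^2},$$
with equality only at $t=\tau$. So the affine function
$$\ell(t)=1+t_1/\tau_1^2+t_2/\tau_2^2-3t_3/\tau_3^2$$
vanishes at $\tau$ and is positive at all other such triples.

A point of $\overline{t(E)}\cup\{0\}$ is either a positive triple satisfying (3.7), or has $t_3=0$ and hence $\ell\ge1$. Therefore $\ell>0$ on $W$, and $\tau\notin W$. □

**Corollary 3.6.** *Let $C$ be unbounded with $\dim C\ge3$, and let the coefficients of (1.2) be as in Theorem 1.1. A set $E\subset Q$ is the set of pairs for which (1.2) converges strongly, for some 1-ism mappings $A,B$, if and only if $E$ is $F_\sigma$. In particular, there are smooth mappings such that $VI(C,rA+B)\ne\emptyset$ for every $r>0$, while (1.2) converges strongly exactly when $\lambda$ and $\mu$ are both rational.*

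*Proof.* On $\Sigma$, the iteration converges by Theorem 1.1. Conversely, if $x_n\to x$, then $\gamma_n(G_{\lambda,\mu}x_n-x_n)\to0$. Since $\liminf\gamma_n>0$, we get $x\in F(G_{\lambda,\mu})$. So the convergence set is $\Sigma$, and Lemma 2.2 and Theorem 3.1 apply. □

## 4 Examples and Numerical Values

The first example shows that isolated step sizes already occur for elementary functions.

**Example 4.1.** Let $C=\{(\xi,h)\in\mathbb R^2:h\ge0\}$, and put
$$f(\xi,h)=\tfrac14(\xi^2+e^{-h}\sin^2\xi),\qquad A=\nabla f,\qquad B(\xi,h)=\big(\tfrac12(\xi-12\pi),0\big).$$
With $\delta=e^{-h}/4\le\frac14$, the Hessian of $f$ has determinant $\delta(\frac12-2\delta)\sin^2\xi\ge0$ and trace $\frac12+\delta(2-3\sin^2\xi)\in[\frac14,1]$. So $A$ and $B$ are 1-ism on $C$.

For $d=(0,1)$ we have $\sigma_A(d)=\sigma_B(d)=0$. By Lemma 2.7(iii), a solution with $y=(\eta,h)$ must satisfy $\sin\eta=0$, and then $Ay=(\eta/2,0)$. Its first coordinates are therefore those of Lemma 2.3. Conversely, if the value $\eta$ from that lemma lies in $\pi\mathbb Z$, it gives a solution at every height. Thus
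$$(P_s)\text{ is solvable}\iff\frac{12}{1-\lambda/2+r}\in\mathbb Z.$$
The set $\Sigma$ consists of eleven curves. Although $(6\pi,0)\in VI(C,A+B)$, the system with $\lambda=\mu$ is solvable only for the five values in Table 1.

| $\lambda=\mu$ | $x$ | $y$ |
|---|---|---|
| $4/7$ | $(5\pi,h)$ | $(7\pi,h)$ |
| $1$ | $(4\pi,h)$ | $(8\pi,h)$ |
| $4/3$ | $(3\pi,h)$ | $(9\pi,h)$ |
| $8/5$ | $(2\pi,h)$ | $(10\pi,h)$ |
| $20/11$ | $(\pi,h)$ | $(11\pi,h)$ |

Table 1: All solutions with equal step sizes in $(0,2)$, where $h\ge0$ is arbitrary.

In particular, the assumption $C=H$ cannot be dropped from Theorem 3.2(ii).

The second example replaces the intervals of [6, Example 2.4] by arbitrary $F_\sigma$ sets, using one more dimension.

**Example 4.2.** For every $F_\sigma$ set $E\subset(0,1)$, there are two lines $C_1,C_2$ and a closed convex set $C_3$ in $\mathbb R^3$ with the following property. For $\varepsilon\in(0,1)$, the mappings $(1-\varepsilon)I+\varepsilon P_{C_i}$, applied in the order $i=1,2,3$, have a cycle if and only if $\varepsilon\in E$.

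To see this, let $p_1=(2,2)$, $p_2=(2,0)$ and $C_i=\{p_i\}\times\mathbb R$ for $i=1,2$. Put
$$w_\varepsilon=\frac{(1-\varepsilon)p_1+p_2}{2-\varepsilon},\qquad q_\varepsilon=\frac{w_\varepsilon}{\|w_\varepsilon\|}.$$
The map $\varepsilon\mapsto q_\varepsilon$ is continuous and injective. Apply Lemma 2.4 to $Y=\{q_\varepsilon:\varepsilon\in E\}$, and let
$$C_3=\{(\xi,h):\|\xi\|\le1,\ \ h\ge\phi_i(\xi)+i\,m_i(\|\xi\|^2-1)\ \ \forall i\}.$$
Each constraint is convex. The projection of $C_3$ onto the $\xi$-plane is the union of the open unit disc and $Y$.

In a cycle, let $(\xi,h)$ be the point before the third step. The first two steps preserve height, so $P_{C_3}(\xi,h)=(q,h)$ for some $q$. This means that $(q,h)\in C_3$ and that $\xi-q$ lies in the normal cone to the unit disc at $q$. The cycle closes exactly when
$$\big(1-(1-\varepsilon)^3\big)(\xi-q)=\varepsilon(2-\varepsilon)(w_\varepsilon-q).\tag{4.1}$$
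Hence $w_\varepsilon-q$ lies in the same normal cone, which forces $q=q_\varepsilon$. So $q_\varepsilon\in Y$, that is, $\varepsilon\in E$.

Conversely, for $\varepsilon\in E$, choose $h$ with $(q_\varepsilon,h)\in C_3$ and define $\xi$ by (4.1) with $q=q_\varepsilon$. This gives a cycle.
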